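\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dvol}{\,\mathrm{dvol}}

\title{Riemannian radial distributions on homogeneous spaces:\\ A short proof of the optimal estimation rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen (2024) proved that the maximum likelihood estimator (MLE) of the center of a Riemannian radial distribution converges at the root-$n$ rate up to a logarithmic factor, and that no estimator beats the root-$n$ rate on a simply connected symmetric space. We give a short proof of both statements. It needs no chaining, triangle comparison, Hessian estimates, root systems, or facts about the cut locus. Its geometric inputs are the volume comparison theorem and the fact that the isometries form a Lie group.

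The proof also gives more. The upper bound holds without smoothness or additional tail conditions, and with a smaller logarithmic factor. The lower bound holds on every connected Riemannian homogeneous space, which covers the cases that Chen left open.
\end{abstract}

\section{Introduction}\label{sec:intro}

Directions, shapes, subspaces, and covariance matrices can all be viewed as points of a Riemannian homogeneous space $\cM$. A basic model for such data is the Riemannian radial distribution, with density
\[
f_\alpha(x)\propto e^{-\phi(d(x,\alpha))},\qquad x\in\cM.
\]
Here $d$ is the geodesic distance, $\phi$ is a known nondecreasing function, and $\alpha\in\cM$ is an unknown center. The von Mises--Fisher distributions \citep{mardia} and the Riemannian Gaussian distributions \citep{said} are of this form.

The estimation theory of this model is due to \citet{chen}, whose main result has two halves. The first says that the MLE has error $O(n^{-1/2}\log n)$, in both Hellinger and geodesic distance. Its proof bounds the bracketing entropy, invokes the chaining theorem of \citet{wong}, and passes from densities to parameters by comparing geodesic triangles with spherical ones. The recent work of \citet{mgfa} on mixtures also obtains its Hellinger rate from entropy bounds and empirical process theory. The second half is a minimax lower bound of order $n^{-1/2}$ on simply connected symmetric spaces. Its proof expands the Kullback--Leibler divergence to second order, and hence differentiates the distance function twice. This calls for Hessian comparison in the noncompact case, and for root systems and a theorem on unions of cut loci in the compact case.

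We reprove both halves from three observations.
\begin{itemize}
\item The superlevel sets of $f_\alpha$ are balls. Enlarging each radius by $\epsilon$ gives a function of mass $1+O(\epsilon)$ that dominates every density centered within $\epsilon$ of $\alpha$. Markov's inequality and one union bound then give the Hellinger rate.
\item The $L^1$ distance between $f_a$ and $f_b$ is an isometry-invariant metric on $\cM$. Iterating a small isometry and using the triangle inequality shows that it is locally at least a constant times $d(a,b)$. This gives the parameter rate.
\item A bound on the Hellinger distance needs only one derivative along a geodesic, and the distance function is $1$-Lipschitz everywhere. The lower bound therefore does not depend on the cut locus.
\end{itemize}

The statistical devices used here are classical, and we include their short proofs. Dominating the likelihood on small balls goes back to \citet{wald}. Markov's inequality for the square root of a likelihood ratio appears in \citet{wong}, and upper brackets at a single scale in \citet{zhang}. The two-point bound is due to \citet{lecam}, and bounding the Hellinger distance by the Fisher information along a path is standard \citep[Chapter~I]{ih}. Comparing invariant metrics through powers of an element is familiar for topological groups; see \citet{rosendal}. The plan of estimating first the density and then the parameter, with a net counted by volume comparison, is that of \citet{chen}. Our contribution is to show that, with the three observations above, these elementary devices prove the whole result.

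\subsection{Organization}

Section~\ref{sec:pre} records the two geometric theorems that we use. Section~\ref{sec:model} sets up the model and states the main theorem. Sections~\ref{sec:mle} and~\ref{sec:minimax} prove the upper and lower bounds, respectively. Section~\ref{sec:temp}, which is not needed for the main theorem, treats an unknown temperature. Section~\ref{sec:conclusion} concludes.

\section{Preliminary}\label{sec:pre}

Throughout, $\cM$ is a connected Riemannian manifold of dimension $m\geq1$ whose isometry group $G$ acts transitively, and $r_\cM\in(0,\infty]$ is its diameter. Such a manifold is complete, so closed bounded sets are compact and any two points are joined by a minimizing geodesic. The volume $V(r)$ of the open ball $B(a,r)$ does not depend on $a$, and the sectional curvatures are bounded. Fix any $\kappa>0$ such that they are at least $-\kappa^2$, and put
\[
s(r)=\Big(\frac{\sinh\kappa r}{\kappa}\Big)^{m-1},\qquad V_\kappa(r)=\omega\int_0^r s(t)\,dt,
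\]
where $\omega$ is the volume of the unit sphere in $\mathbb{R}^m$.

\begin{theorem}[Bishop--Gromov; see {\citealp[Chapter~9]{petersen}}]\label{thm:BG}
The ratio $V(r)/V_\kappa(r)$ is nonincreasing in $r>0$ and is at most $1$. For every $a\in\cM$ and every Borel function $w\geq0$,
\[
\int_\cM w(d(x,a))\dvol(x)\leq\omega\int_0^\infty w(r)s(r)\,dr.
\]
\end{theorem}

\begin{theorem}[\citealp{myers}]\label{thm:MS}
The group $G$ is a Lie group acting smoothly on $\cM$.
\end{theorem}

As for any smooth transitive action, each orbit map $g\mapsto g\cdot o$ is then a submersion of $G$ onto $\cM$ \citep[Theorem~7.25]{lee}.

For densities $p$ and $q$ we write $d_1(p,q)=\int|p-q|$ and $d_h(p,q)=\|\sqrt p-\sqrt q\|_{L^2}$. Expanding the square and using the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:hell}
\int\sqrt{pq}=1-\tfrac12d_h^2(p,q),\qquad d_1(p,q)\leq2d_h(p,q).
\end{equation}

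\section{Riemannian radial distributions}\label{sec:model}

Our standing assumption only ensures that the model is defined. It is Condition~3.3 of \citet{chen}. We read $[0,r_\cM]$ as $[0,\infty)$ when $r_\cM=\infty$.

\begin{condition}\label{cond:basic}
The function $\phi:[0,r_\cM]\to[0,\infty)$ is continuous and nondecreasing, and $Z=\int_\cM e^{-\phi(d(x,\alpha))}\dvol(x)$ is finite.
\end{condition}

By homogeneity, $Z$ does not depend on $\alpha$. Put $\psi=e^{-\phi}/Z$ and $f_\alpha(x)=\psi(d(x,\alpha))$. We observe independent samples $x_1,\dots,x_n$ from $f_{\alpha_0}$, where $\alpha_0$ lies in a given ball $\cX=B(\alpha^*,D)$. The MLE $\hat\alpha$ is any measurable maximizer of the likelihood over $\cX$ or over its closure $\overline\cX$. We use only that
\[
\hat\alpha\in\overline\cX\qquad\text{and}\qquad\prod_{i=1}^nf_{\hat\alpha}(x_i)\geq\prod_{i=1}^nf_{\alpha_0}(x_i).
\]
The minimax risk is
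\[
\cR_n=\inf_T\sup_{\alpha\in\cX}\EE_\alpha\, d(T(x_1,\dots,x_n),\alpha),
\]
where $T$ ranges over measurable maps $\cM^n\to\cM$. For the lower bound we assume finite Fisher information.

\begin{condition}\label{cond:fisher}
The function $\phi$ is absolutely continuous on compact intervals, and
\[
I=\int_\cM\phi'(d(x,\alpha))^2f_\alpha(x)\dvol(x)<\infty.
\]
\end{condition}

Again $I$ does not depend on $\alpha$. Below, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $\cM$, $\phi$, and $D$.

\begin{theorem}\label{thm:main}
Assume Condition~\ref{cond:basic}, and let $\alpha_0\in\cX$, $n\geq1$, and $\delta>0$.
\begin{enumerate}
\item[(1)] The MLE satisfies
\[
\PP\big(d_h(f_{\hat\alpha},f_{\alpha_0})\geq\delta\big)\leq Cn^{2m}e^{-n\delta^2/2}.
\]
\item[(2)] If $\phi(r)>\phi(0)$ for all $r>0$, then $d(a,b)\leq Cd_1(f_a,f_b)$ for all $a,b\in\overline\cX$, and
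\[
\PP\big(d(\hat\alpha,\alpha_0)\geq\delta\big)\leq Cn^{2m}e^{-cn\delta^2}.
\]
\item[(3)] If Condition~\ref{cond:fisher} holds, then, with the convention $1/0=\infty$,
\[
\cR_n\geq\frac3{16}\min\Big\{\frac1{\sqrt{nI}},\ \frac D2,\ \frac{r_\cM}2\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:contains}
Theorem~\ref{thm:main} contains the main result of \citet{chen}. Take $\delta=n^{-1/2}\log n$ in (1). For large $n$, with probability at least $1-\frac14e^{-\frac14\log^2n}$, the Hellinger and $L^1$ errors are at most $2n^{-1/2}\log n$. On the same event, (2) gives $d(\hat\alpha,\alpha_0)\leq Cn^{-1/2}\log n$ for strictly increasing $\phi$. These are Corollaries~4.4 and~4.7 of that paper, without the Lipschitz, differentiability, and tail assumptions of its Conditions~4.1 and~4.5. Part (3) contains its Theorems~5.5 and~5.9, because their hypotheses imply Condition~\ref{cond:fisher}; we check this in Proposition~\ref{prop:fisher}.
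\end{remark}

\begin{remark}
Taking $\delta=C\sqrt{(\log n)/n}$ with $C$ large in (2) shows that the worst-case risk of the MLE is $O(\sqrt{(\log n)/n})$. For an example of the wider scope, let $\phi(r)=\beta r$ on the hyperbolic space of curvature $-1$. The density exists exactly when $\beta>m-1$, and all three parts hold in this range. The tail condition for the upper bound in \citet{chen} requires $\beta>2(m-1)$.
\end{remark}

\section{Maximum likelihood estimation}\label{sec:mle}

This section proves parts (1) and (2) of Theorem~\ref{thm:main}. We first dominate the model by finitely many functions of mass close to one. We then deduce the Hellinger rate and convert it into a parameter rate.

\subsection{Envelope estimates}

\begin{proposition}\label{prop:envelope}
Assume Condition~\ref{cond:basic} and let $0<\epsilon\leq1$. There are $N\leq C\epsilon^{-m}$ functions $u_1,\dots,u_N$ such that every $f_\alpha$ with $\alpha\in\overline\cX$ is bounded above by some $u_j$, and
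\[
\int_\cM u_j\dvol\leq1+C(1+\psi(0))\epsilon\qquad\text{for all }j.
\]
Here $C$ depends only on $\cM$ and $D$.
\end{proposition}

\begin{proof}
Let $a_1,\dots,a_N$ be a maximal $\epsilon$-separated subset of $\overline\cX$. The balls $B(a_j,\epsilon/2)$ are disjoint and lie in $B(\alpha^*,D+1)$. By Theorem~\ref{thm:BG},
\[
N\leq\frac{V(D+1)}{V(\epsilon/2)}\leq\frac{V_\kappa(D+1)}{V_\kappa(\epsilon/2)}\leq C\epsilon^{-m}.
\]
Define
\[
u_j(x)=\psi\big(\max\{d(x,a_j)-\epsilon,0\}\big).
\]
Each $\alpha\in\overline\cX$ is within $\epsilon$ of some $a_j$, and then $f_\alpha\leq u_j$ because $\psi$ is nonincreasing.

To bound the mass, note from the formula for $s$ that $\omega s(r+1)\leq C(1+V_\kappa(r))$ for all $r>0$. Hence Theorem~\ref{thm:BG} gives
\[
V(r+\epsilon)-V(r)\leq\frac{V(r)}{V_\kappa(r)}\big(V_\kappa(r+\epsilon)-V_\kappa(r)\big)\leq C\epsilon\,(1+V(r)).
\]
For $0<y<\psi(0)$, the set $\{f_{a_j}>y\}$ is a ball $B(a_j,r_y)$ with $r_y\in(0,\infty]$, and $\{u_j>y\}=B(a_j,r_y+\epsilon)$. Integrating over the levels $y$ gives $\int_0^{\psi(0)}V(r_y)\,dy=1$, and so
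\[
\int_\cM u_j\dvol=\int_0^{\psi(0)}V(r_y+\epsilon)\,dy\leq1+C\epsilon\,(\psi(0)+1).\qedhere
\]
\end{proof}

\subsection{Distribution estimation}

The following classical bound is all the probability that we need.

\begin{lemma}\label{lem:markov}
Let $x_1,\dots,x_n$ be independent samples from a positive density $f_0$. Let $\cF$ be a class of densities, each bounded above by one of the functions $u_1,\dots,u_N$, where $\int u_j\leq1+\eta$. Outside an event of probability at most $N\exp(n\sqrt\eta-n\delta^2/2)$, every $f\in\cF$ with $\prod_if(x_i)\geq\prod_if_0(x_i)$ satisfies $d_h(f,f_0)<\delta$.
\end{lemma}

\begin{proof}
Call an index $j$ \emph{far} if $u_j\geq f$ for some $f\in\cF$ with $d_h(f,f_0)\geq\delta$. In that case $\sqrt{u_j}\leq\sqrt f+\sqrt{u_j-f}$, so \eqref{eq:hell} and the Cauchy--Schwarz inequality give
\[
\int\sqrt{u_jf_0}\leq1-\delta^2/2+\sqrt\eta.
\]
By Markov's inequality,
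\[
\PP\Big(\prod_{i=1}^n\sqrt{u_j(x_i)/f_0(x_i)}\geq1\Big)\leq\Big(\int\sqrt{u_jf_0}\Big)^n\leq\exp(n\sqrt\eta-n\delta^2/2).
\]
If the conclusion fails for some $f$, this event occurs for some far $j$. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Use Proposition~\ref{prop:envelope} with $\epsilon=n^{-2}$. Then Lemma~\ref{lem:markov} applies with $N\leq Cn^{2m}$ and $n\sqrt\eta\leq C$.
\end{proof}

\subsection{Parameter estimation}

The passage from densities to parameters rests on a general fact about invariant metrics.

\begin{lemma}\label{lem:metric}
Let $\Delta$ be a continuous metric on $\cM$ with $\Delta(ga,gb)=\Delta(a,b)$ for all $g\in G$. For every $R>0$ there is $c=c(\Delta,R)>0$ such that $\Delta(a,b)\geq c\,d(a,b)$ whenever $d(a,b)\leq R$.
\end{lemma}

\begin{proof}
By homogeneity we may take $a$ to be a fixed point $o$. Since $g\mapsto g\cdot o$ is a submersion, the Lie algebra of $G$ has an $m$-dimensional subspace on which $E(X)=\exp(X)\cdot o$ is a diffeomorphism near $0$. Scale a norm on this subspace so that $E$ is a diffeomorphism on a neighborhood of $\{|X|\leq1\}$. By compactness, there is a constant $L$ with $d(o,E(X))\leq L|X|$ for $|X|\leq1$, and
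\[
c_0=\min_{1/2\leq|X|\leq1}\Delta(o,E(X))>0.
\]
Given $0<|X|\leq1$, put $g=\exp(X)$ and $k=\lfloor1/|X|\rfloor$. Then $1/2\leq|kX|\leq1$ and $E(kX)=g^ko$. The triangle inequality and invariance yield
\[
c_0\leq\Delta(o,g^ko)\leq\sum_{i=0}^{k-1}\Delta(g^io,g^{i+1}o)=k\,\Delta(o,E(X)).
\]
Thus $\Delta(o,E(X))\geq c_0|X|\geq(c_0/L)\,d(o,E(X))$. This proves the claim on the open neighborhood $U=E(\{|X|<1\})$ of $o$. On the compact set $\{b:d(o,b)\leq R\}\setminus U$, the ratio $\Delta(o,b)/d(o,b)$ is continuous and positive, so it is bounded away from zero there too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Put $\Delta(a,b)=d_1(f_a,f_b)$. The continuous function $f_a$ attains its maximum only at $a$, so $\Delta$ is a metric. It is invariant because isometries preserve distance and volume, and it is continuous by Scheff\'e's lemma. Lemma~\ref{lem:metric} with $R=2D$ and \eqref{eq:hell} give
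\[
d(a,b)\leq Cd_1(f_a,f_b)\leq2Cd_h(f_a,f_b),\qquad a,b\in\overline\cX.
\]
Now apply part (1).
\end{proof}

\section{Minimax lower bounds}\label{sec:minimax}

This section proves part (3) of Theorem~\ref{thm:main}, and then verifies its hypothesis in the cases considered by \citet{chen}.

\subsection{The two-point bound}

\begin{lemma}\label{lem:hellinger}
Under Conditions~\ref{cond:basic} and~\ref{cond:fisher}, we have $d_h^2(f_a,f_b)\leq\frac14I\,d^2(a,b)$ for all $a,b\in\cM$.
\end{lemma}

\begin{proof}
Let $t=d(a,b)$, and let $\gamma:[0,t]\to\cM$ be a unit-speed geodesic from $a$ to $b$. Put $w=\sqrt\psi$, so that $w'=-\phi'w/2$. For each fixed $x$, the function $\rho(\tau)=d(x,\gamma(\tau))$ is $1$-Lipschitz. Therefore
\[
\big|\sqrt{f_b(x)}-\sqrt{f_a(x)}\big|\leq\int_{\rho([0,t])}|w'(r)|\,dr\leq\int_0^t|w'(\rho(\tau))|\,d\tau.
\]
The last step holds because a $1$-Lipschitz map does not increase Lebesgue measure: $|A|\leq|\rho^{-1}(A)|$ for Borel sets $A\subseteq\rho([0,t])$. By the Cauchy--Schwarz inequality and Tonelli's theorem,
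\[
d_h^2(f_a,f_b)\leq t\int_0^t\int_\cM w'(d(x,\gamma(\tau)))^2\dvol(x)\,d\tau.
\]
The inner integral equals $I/4$ for every $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
Let $t=\min\{(nI)^{-1/2},D/2,r_\cM/2\}$. Take $a=\alpha^*$ and a point $b$ with $d(a,b)=t$; both lie in $\cX$. Let $p$ and $q$ be the joint densities of the sample under $a$ and $b$. The Cauchy--Schwarz inequality, \eqref{eq:hell}, and Lemma~\ref{lem:hellinger} give
\[
2\int\min\{p,q\}\geq\Big(\int\sqrt{pq}\Big)^2=\big(1-\tfrac12d_h^2(f_a,f_b)\big)^{2n}\geq1-\tfrac14nIt^2\geq\tfrac34.
\]
Every estimator $T$ satisfies $d(T,a)+d(T,b)\geq t$, and hence
\[
\EE_a\,d(T,a)+\EE_b\,d(T,b)\geq t\int\min\{p,q\}\geq\tfrac38t.
\]
One of the two risks is therefore at least $3t/16$.
\end{proof}

\subsection{Finiteness of the Fisher information}

Case (a) below is part of Condition~5.6 of \citet{chen}, imposed there on compact spaces. Case (b) is part of Condition~5.2, imposed there on noncompact spaces, with $\kappa_{\min}=-\kappa^2$. The assumptions on $\phi''$ in those conditions are not needed.

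\begin{proposition}\label{prop:fisher}
Assume Condition~\ref{cond:basic}. Then Condition~\ref{cond:fisher} holds in each of the following cases.
\begin{enumerate}
\item[(a)] $\phi$ is Lipschitz.
\item[(b)] $\cM$ is noncompact, $\phi$ is convex and differentiable on $(0,\infty)$, and
\[
\int_0^\infty\phi'(2r)e^{-\phi(r)}s(r)\,dr<\infty.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
In case (a), $I\leq\|\phi'\|_\infty^2$. In case (b), $\phi'$ is nonnegative and nondecreasing, so $\phi$ is Lipschitz on compact intervals. For each integer $k\geq3$,
\[
\int_k^{k+1}\phi'(r)^2e^{-\phi(r)}s(r)\,dr\leq\phi'(k+1)\,s(k+1)\,e^{-\phi(k)}\leq C\int_{k-1}^k\phi'(2r)e^{-\phi(r)}s(r)\,dr.
\]
The first inequality uses $\int_k^{k+1}\phi'e^{-\phi}\leq e^{-\phi(k)}$. The second uses $2(k-1)\geq k+1$ and $s(k+1)\leq Cs(k-1)$. Summing over $k$ shows that $(\phi')^2e^{-\phi}s$ is integrable on $(0,\infty)$, and Theorem~\ref{thm:BG} gives $I<\infty$.
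\end{proof}

\section{Extension to an unknown temperature}\label{sec:temp}

The same lemmas also give Corollaries~6.6 and~6.9 of \citet{chen}. Let $J=[\beta_{\min},\beta_{\max}]\subset(0,\infty)$, and consider the densities
\[
f_{\alpha,\beta}(x)=Z(\beta)^{-1}e^{-\beta\phi(d(x,\alpha))},\qquad\alpha\in\overline\cX,\ \beta\in J.
\]
By Theorem~\ref{thm:BG}, the next condition follows from Condition~6.3 of that paper.

\begin{condition}\label{cond:temp}
The function $\beta_{\min}\phi$ satisfies Condition~\ref{cond:basic}, and $\phi(d(x,\alpha))$ has finite mean under $f_{\alpha,\beta_{\min}}$.
\end{condition}

\begin{theorem}\label{thm:temp}
Assume Condition~\ref{cond:temp}. Let $(\hat\alpha,\hat\beta)$ be the MLE based on $n$ independent samples from $f_{\alpha_0,\beta_0}$, where $(\alpha_0,\beta_0)\in\cX\times J$. Then for all $\delta>0$,
\[
\PP\big(d_h(f_{\hat\alpha,\hat\beta},f_{\alpha_0,\beta_0})\geq\delta\big)\leq Cn^{2m+2}e^{-n\delta^2/2}.
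\]
If $\phi(r)>\phi(0)$ for all $r>0$, then also $d(\hat\alpha,\alpha_0)+|\hat\beta-\beta_0|\leq Cd_h(f_{\hat\alpha,\hat\beta},f_{\alpha_0,\beta_0})$. Here $C$ may also depend on $J$ and $\beta_0$.
\end{theorem}

\begin{proof}
By dominated convergence, $\mu=-(\log Z)'$ exists and is continuous on $[\beta_{\min},\infty)$. So $Z$ is Lipschitz on $J$, and for $\beta\leq\beta'$ in $J$,
\begin{equation}\label{eq:temp}
f_{\alpha,\beta'}\leq\frac{Z(\beta)}{Z(\beta')}f_{\alpha,\beta}\leq\big(1+C(\beta'-\beta)\big)f_{\alpha,\beta}.
\end{equation}
All the densities are bounded by $1/Z(\beta_{\max})$. Apply Proposition~\ref{prop:envelope} to $\beta\phi$ for each $\beta=\beta_{\min}+k\epsilon\in J$, $k=0,1,\dots$, and multiply the resulting functions by $1+C\epsilon$. By \eqref{eq:temp}, the model is dominated by $C\epsilon^{-m-1}$ functions of mass at most $1+C\epsilon$. Lemma~\ref{lem:markov} with $\epsilon=n^{-2}$ proves the first claim.

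For the second, write $\Lambda=d_1(f_{\hat\alpha,\hat\beta},f_{\alpha_0,\beta_0})$. The integral $Q(\beta)=\int f_{\alpha,\beta}^2=Z(2\beta)/Z(\beta)^2$ does not depend on $\alpha$. Since $\phi$ is not constant, H\"older's inequality shows that $\log Z$ is strictly convex. Hence $Q'(\beta)=2Q(\beta)(\mu(\beta)-\mu(2\beta))$ is positive and continuous on $J$, and
\[
c\,|\hat\beta-\beta_0|\leq|Q(\hat\beta)-Q(\beta_0)|\leq2\Lambda/Z(\beta_{\max}).
\]
Next, \eqref{eq:temp} and the identity $d_1(p,q)=2\int(p-q)_+$ give $d_1(f_{\hat\alpha,\hat\beta},f_{\hat\alpha,\beta_0})\leq C|\hat\beta-\beta_0|\leq C\Lambda$. By Theorem~\ref{thm:main}(2) for $\beta_0\phi$ and the triangle inequality,
\[
d(\hat\alpha,\alpha_0)\leq Cd_1(f_{\hat\alpha,\beta_0},f_{\alpha_0,\beta_0})\leq C\Lambda.
\]
The claim follows from \eqref{eq:hell}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The root-$n$ theory for the center of a Riemannian radial distribution follows from the monotonicity of the profile, the invariance of the model, and the Lipschitz property of the distance. Symmetry and simple connectivity play no role. In particular, the lower bound holds on tori, real projective spaces, real Grassmannians, and Stiefel manifolds, which answers a question raised in the conclusion of \citet{chen}. Two matters lie outside this paper.
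\begin{itemize}
\item A factor $\sqrt{\log n}$ still separates our upper and lower bounds. It comes from the union bound in Lemma~\ref{lem:markov}.
\item We have not tracked how the constants depend on the dimension, and so we do not revisit the separate analysis of von Mises--Fisher distributions in Section~7 of \citet{chen}.
\end{itemize}

\end{document}
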